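\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ef}{\mathbb{E}_{\mathrm{fr}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Mixture of Frozen Experts: Learning Recurring Regimes from One Unsegmented Time Series at the Optimal Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A time series moves among $m$ unknown distributions and leaves the current one with probability at most $\rho$ per step, where $\rho$ is bounded away from $1/2$. Neither the change points nor the identities of the distributions are observed. We determine how far apart the distributions must be for all of them to be efficiently learnable from one trajectory. Let their pairwise distance be at least $\Delta$, in Hellinger distance for symbols or between means for vectors of bounded covariance. We recover them in time polynomial in the problem parameters, with exponent $O(1+\rho/\Delta^2)$. Conversely, $m^{\Omega(\log(\rho/\Delta^2))}$ samples are necessary when $\rho/\Delta^2$ is large. The threshold for polynomial learnability is therefore $\Delta^2\asymp\rho$, independently of $m$. It lies a factor $\log m$ below what is needed to recognize the distribution behind a typical segment. No linear independence, genericity, reversibility or mixing is assumed. We derive parameter convergence, vanishing regret against the Bayes filter, and vanishing excess risk for every offline expert.
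\end{abstract}

\section{Introduction}
Suppose a distribution has occurred many times in a time series, but only in short and unmarked stretches. Can those stretches be pooled into one good expert? We prove that they can, in polynomial time, even when a typical stretch is too short to be recognized.

Zhao, Cao and Wan~\cite{MOOE} study the reuse of historical data through a Mixture of Online and Offline Experts (MOOE). They cut the history into intervals of a preset length $B$, treat each as identically distributed, and train one offline expert per interval. They note that the true change times are irregular and usually unknown. Their generalization bound has the same order as learning from the current interval alone, and they ask for assumptions and techniques that remove this bottleneck. To obtain an error that keeps decreasing with the history, one must pool the visits to each distribution, which we call a \emph{regime}.

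The natural approach is to segment the series and then cluster the segments. A segment of length $1/\rho$ carries about $\Delta^2/\rho$ nats about its regime when the regimes are about $\Delta$ apart. Labeling it therefore requires $\Delta^2/\rho\gtrsim\log m$ in general, even with known regimes and change points. Spectral methods for hidden Markov models (HMMs) avoid segmentation, but rely on rank or genericity conditions that pairwise separation does not supply.

We propose the Mixture of Frozen Experts (MOFE), which never segments the series. Reading the series with larger gaps between samples makes the regime change faster. By extrapolating these readings to gap zero, we compute expectations for a \emph{frozen} series whose regime does not change at all. Freezing $k$ samples costs only $e^{O(\rho k)}$ times a polynomial. Thus intervals that are $\log m$ times longer than a typical segment are available at polynomial cost. A second procedure uses these intervals to find the regimes.

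Theoretically, MOFE recovers all regimes, and the transition matrix if there is one, in polynomial time whenever $\Delta^2=\Omega(\rho)$. In particular, HMMs with holding probabilities at least $0.51$ and emissions at constant pairwise distance are polynomially learnable, however far the number of states exceeds the alphabet size. No algorithm improves the order of this threshold. Intervals of fixed length $B$ need $\Delta^2=\Omega(\log m/B)$, so hidden random change points are more informative than known regular ones with the same average spacing.

\section{Related Work}
\subsection{Learning Theory for Hidden Regimes}
General HMMs encode noisy parities~\cite{MR}. The classical efficient algorithms require well-conditioned transition and emission matrices~\cite{MR,HKZ}, and hence at least as many symbols as states. With more states than symbols, efficient learning is known for smoothed parameters~\cite{BCPV}, and for sparse transitions with little mass on short cycles~\cite{SKLV17}. Persistent regimes put most of their mass on cycles of length one. Alexandrovich, Holzmann and Leister~\cite{AHL} prove that distinct emissions and an ergodic, invertible transition matrix suffice for identifiability. Our main theorem is a polynomial-time counterpart of their result for persistent chains. The effect of emission separation on statistical rates is studied in~\cite{PLRH}.

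For prediction with $m$ states, $d$ symbols and $T$ samples, Markov approximation reaches error $\varepsilon$ at $T=d^{O(\log m/\varepsilon)}$~\cite{SKLV18}. The statistically optimal predictor of~\cite{HJW} takes time $T^{O(m^2+md)}$. Both papers give evidence that a fully polynomial predictor needs further assumptions.

For independent samples from spherical Gaussians, the threshold separation has order $\sqrt{\log m}$~\cite{RV}. Liu and Li~\cite{LL} and Diakonikolas and Kane~\cite{DK} give efficient algorithms at or near it by repeatedly projecting tensors onto $m$-dimensional subspaces, an idea that we borrow. Work on heterogeneous batches~\cite{KSKO,DKKLP} is told which samples share a source.

\subsection{Regret Analysis with Recurring Experts}
Fixed Share~\cite{HW} and its long-term memory version~\cite{BW} track experts that are given in advance. Condor~\cite{Condor} and MOOE~\cite{MOOE} build experts from successive intervals. For unknown recurring predictors on adversarial data, an efficient algorithm appears in~\cite{HPT} and computational lower bounds in~\cite{ABH}. We use the randomness of the data to recover the regimes themselves.

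\section{Problem Statement}
The learner receives an offline horizon $z_1,\ldots,z_T$ and then predicts on an online interval $z_{T+1},\ldots,z_{T+T'}$.

\begin{assumption}\label{as:chain}
There is a time-homogeneous Markov chain $(X_t)$ on a countable set, with any initial law, whose transition matrix satisfies
\[
P(x,x)\geq1-\rho\quad\text{for all }x,\qquad 0<\rho\leq\rho_0<1/2 .
\]
The regime $J_t\in[m]$ is a function of $X_t$. Given the chain, the samples are independent and $z_t\sim\D_{J_t}$.
\end{assumption}

We call $J_t=X_t$ the \emph{Markov case}. In general the order of the regimes is arbitrary. For example, $X_t$ may be the position in any fixed list of regimes, each held for a geometric time of mean at least $1/\rho$. The constant $\rho_0$ is fixed, and all implicit constants may depend on it. The limit $1/2$ is necessary: two regimes with all transition probabilities $1/2$ produce independent samples from their average, which does not determine them.

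\begin{assumption}\label{as:feat}
A known feature map $\xi(z)\in\mathbb{R}^d$ gives each regime a signature $\mu_j=\E_{\D_j}\xi$. One of the following holds.
\begin{itemize}
\item Discrete case: $\xi$ takes values in the standard basis $\{e_1,\ldots,e_d\}$, and $\dist(\mu,\mu')=\|\sqrt{\mu}-\sqrt{\mu'}\|$, with entrywise square roots.
\item Euclidean case: $\operatorname{Cov}_{\D_j}(\xi)\preceq I$ and $\|\mu_j\|\leq R$ for all $j$, and $\dist(\mu,\mu')=\|\mu-\mu'\|$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:sep}
For some $\Delta\in(0,1]$, $\dist(\mu_i,\mu_j)\geq\Delta$ whenever $i\neq j$.
\end{assumption}

The last assumption is used only for the generalization bound.

\begin{assumption}\label{as:loss}
The domain $\mathcal{W}\subset\mathbb{R}^d$ is closed and convex, lies in the ball of radius $R$, and admits efficient projection. The loss $l(\mathbf{w};z)\in[0,1]$ is convex in $\mathbf{w}$, with gradients of norm at most $R$.
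\end{assumption}

Call the offline horizon \emph{$\alpha$-covering} if every regime occurs at $\alpha T$ or more of its time steps. This condition on the realized trajectory replaces mixing. The learner knows $m,\rho,\alpha,\Delta$ and $R\geq1$. For an accuracy $\varepsilon\in(0,1)$ and a failure probability $\delta\in(0,1)$, put
\begin{equation}\label{eq:T0}
N=\frac{2mdR}{\alpha\Delta\varepsilon},\qquad T_0=N^{C(1+\rho/\Delta^2)}\ln\frac2\delta ,
\end{equation}
where $C$ is a sufficiently large constant. Running times count real arithmetic, standard linear algebra, projections, and evaluations of $\xi$ and of the loss gradient.

\section{Mixture of Frozen Experts}
MOFE computes statistics of frozen intervals, uses them to learn one offline expert per regime, and combines these experts online. It is summarized in Algorithm~\ref{alg}. The accuracies of its steps are specified in the proofs.

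\subsection{Frozen Intervals}
Fix the hidden trajectory. Choose $t$ uniformly from $[T]$, let $J=J_t$, and let $J'$ be the regime of a state drawn from $P(X_t,\cdot)$. Draw $k$ fresh samples from $\D_J$, followed by $k$ from $\D_{J'}$. We call these two \emph{frozen intervals} and write $\Ef$ for the resulting expectation. The second interval is needed only to estimate transitions.

Frozen intervals cannot be observed. For a vector $\mathbf{s}$ of $2k-1$ positive integer gaps, we can observe
\[
z_{t,\mathbf{s}}=(z_t,\;z_{t+s_1},\;z_{t+s_1+s_2},\ldots).
\]
To first order in $\rho$, doubling all gaps doubles the error caused by regime changes. Twice the statistic at gap one minus the statistic at gap two therefore cancels that error. Lemma~\ref{le:freeze} gives signed coefficients $c_{\mathbf{s}}$ that also cancel higher orders, using windows of length at most $L$. We estimate $\Ef\varphi$ by
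\begin{equation}\label{eq:est}
\widehat{\E}\varphi=\frac1T\sum_{t=1}^{T-L+1}\sum_{\mathbf{s}}c_{\mathbf{s}}\,\varphi(z_{t,\mathbf{s}}).
\end{equation}

\subsection{Offline Expert}
We read a frozen interval one sample at a time and keep a short state vector $\psi_t$. From it we form a calibrated forecast $u_t$ of the next feature vector. If the forecast is almost always far from some $\mu_j$, then betting on $\mu_j$ against it amplifies the evidence for regime $j$. Every such bet is linear in a known feature vector, so we need not know $\mu_j$ to include it. Correlating two halves of the interval reveals the few directions of this vector that must be kept. Evidence cannot grow indefinitely, so some forecast lands near $\mu_j$ with noticeable probability.

These forecasts give a list of candidate signatures. After pruning the list, we can classify frozen intervals and hence estimate any bounded statistic of any regime. Gradient descent on these estimates gives the offline experts $\mathbf{w}^1,\ldots,\mathbf{w}^m$.

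\subsection{Meta Expert}
For probabilistic prediction in the Markov case, the meta expert is the filter of the estimated HMM, started from the uniform law. For convex losses it is Fixed Share. It outputs $\mathbf{w}_t=\sum_j p_t^j\mathbf{w}^j$, starts with uniform weights, and updates
\begin{equation}\label{eq:fs}
p_{t+1}^j=(1-\rho)\frac{p_t^je^{-\eta l(\mathbf{w}^j;z_t)}}{\sum_ip_t^ie^{-\eta l(\mathbf{w}^i;z_t)}}+\frac\rho m .
\end{equation}

\begin{algorithm}[t]
\caption{MOFE}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $z_1,\ldots,z_T$ and $m,\rho,\alpha,\Delta,R,\varepsilon$. All expectations are estimated by Eq.~(\ref{eq:est}).
\FOR{each radius $R,R/2,\ldots$ above $\Delta/13$ (one pass in the discrete case)}
\STATE In the Euclidean case, center frozen intervals using the current candidates
\STATE Build the forecasts of Lemma~\ref{le:forecast} and collect their frequent values
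\STATE Prune to at most $m$ candidates with the selector of Lemma~\ref{le:select}
\ENDFOR
\STATE Use the selector to classify frozen intervals
\STATE Estimate the signatures and transitions, and train $\mathbf{w}^1,\ldots,\mathbf{w}^m$
\STATE Run the meta expert on the online interval
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}
We first establish parameter recovery and its threshold, and then derive the regret and generalization bounds.

\subsection{Parameter Convergence}
The first two lemmas show that one trajectory gives access to frozen intervals. In both, $\varphi$ maps $2k$ samples to $[-1,1]$ and $\tau\in(0,1/2]$. Let $\Phi(x)$ be the frozen expectation of $\varphi$ when the chosen state is $x$, so that $\Ef\varphi=T^{-1}\sum_t\Phi(X_t)$.

\begin{lemma}\label{le:freeze}
Under Assumption~\ref{as:chain}, there are explicit coefficients $c_{\mathbf{s}}$, depending only on $\rho,\rho_0,k,\tau$, such that for all $\varphi$ and $x$,
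\[
\Big|\sum_{\mathbf{s}}c_{\mathbf{s}}\,\E[\varphi(z_{t,\mathbf{s}})\mid X_t=x]-\Phi(x)\Big|\leq\tau .
\]
The number of terms, the sum $\sum|c_{\mathbf{s}}|$ and the window lengths are all at most $L=(2ke^{\rho k}/\tau)^{O(1)}$.
\end{lemma}

\begin{lemma}\label{le:single}
Fix a finite class $\mathcal{F}$ of functions and let $T\geq(2ke^{\rho k}/\tau)^{C'}\ln(2|\mathcal{F}|/\delta)$ for a large constant $C'$. Use the coefficients for accuracy $\tau/4$ in Eq.~(\ref{eq:est}). With probability at least $1-\delta$, every $\varphi\in\mathcal{F}$ satisfies:
\begin{enumerate}
\item[(i)] $|\widehat{\E}\varphi-\Ef\varphi|\leq\tau$.
\item[(ii)] If $\varphi$ is the indicator of an event of the first $k$ samples and $\Ef\varphi\geq\tau$, then this event holds for some $k$ consecutive offline samples.
\end{enumerate}
\end{lemma}

The next two lemmas find and recognize regimes. A \emph{batch} from a mixture is obtained by drawing one component and then independent samples from it.

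\begin{lemma}\label{le:forecast}
Consider a mixture of at most $n$ distributions of $\xi$. Suppose it is discrete, or every component satisfies $\E\xi\xi^\top\preceq I$ and $\|\xi\|\leq Z$. Let $\gamma,\beta\in(0,1/2]$ and $H=\lceil100\gamma^{-2}\ln(1/\beta)\rceil$. A deterministic algorithm constructs functions $u_0,\ldots,u_{H-1}$ of a batch such that, for every component of weight at least $\beta$ and mean $\mu$,
\[
\max_{t<H}\Pr[\dist(u_t,\mu)\leq\gamma]\geq p:=\frac{\beta^2\gamma^6}{10^6n^2}.
\]
The algorithm uses only approximate expectations of $[-1,1]$-valued functions of batches of length $2H$. Their number and inverse accuracy, the running time, and the time to evaluate each function are polynomial in $n,d,Z,1/\gamma,1/\beta$.
\end{lemma}

\begin{lemma}\label{le:select}
Under Assumption~\ref{as:feat}, let a list of $K$ candidate signatures contain a point within $r$ of $\mu_j$. Given the list, $r$, and $O((1+r^{-2})\ln(2K/\tau))$ samples from $\D_j$, an efficient selector returns a candidate within $11r$ of $\mu_j$ with probability at least $1-\tau$.
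\end{lemma}

Together they give the main result.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:chain}--\ref{as:sep} hold and $T\geq T_0$. MOFE runs in time polynomial in $T$, and the following holds with probability at least $1-\delta$. If the offline horizon is $\alpha$-covering, then after one relabeling of the regimes,
\[
\max_j\dist(\widehat\mu_j,\mu_j)\leq\varepsilon,
\qquad\text{and in the Markov case}\qquad
\max_{i,j}|\widehat P_{ij}-P_{ij}|\leq\varepsilon .
\]
\end{theorem}

The bound is polynomial as soon as $\Delta^2\geq c\rho$, for any fixed $c>0$. The following theorem shows that its exponent must diverge as $c\to0$, regardless of computation.

\begin{theorem}\label{th:lower}
Let $m=32^q$ for an integer $q\geq4$, and let $\Delta^2\leq1/10$. There are two families of $m$ regimes whose $2m$ signatures are pairwise $\Delta$-separated, with the following property. If the regime starts uniformly and is redrawn uniformly with probability $\rho$ at each step, the two laws of $T$ samples have total variation distance at most
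\[
T\left(\frac{64\Delta^2}{\rho}\right)^{q/2}=T\,m^{-\frac1{10}\log_2(\rho/(64\Delta^2))}.
\]
If the regime is instead redrawn exactly every $B$ steps, the distance is at most $T(64B\Delta^2/q)^{q/2}$. Both bounds hold with the redrawing times revealed. The regimes can be distributions on $20q$ symbols, or Gaussians $\mathcal{N}(\mu,I)$ in dimension $10q$ with $\|\mu\|\leq1$.
\end{theorem}

An estimator with error below $\Delta/2$ distinguishes the two families, so it needs these bounds to be of constant order. Rare regimes are not the obstacle, since the chain has a uniform stationary law and relaxation time $1/\rho$.

\subsection{Regret Bound}
The Bayes filter $Q_t$ is the true conditional law of $z_t$ given all earlier samples. It minimizes the expected logarithmic loss among all predictors, including those that know the model.

\begin{theorem}\label{th:regret}
In the Markov case of Theorem~\ref{th:main}, suppose $\xi(z)=z$ and the regimes are either discrete or Gaussian with unknown covariances between $I/R$ and $I$. With the same probability and covering condition, the predictions $\widehat Q_t$ of MOFE satisfy, for every $T'$,
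\[
\E\Big[\sum_{t=T+1}^{T+T'}\mathrm{KL}(Q_t\,\|\,\widehat Q_t)\;\Big|\;z_1,\ldots,z_T\Big]\leq\ln m+\varepsilon T' .
\]
\end{theorem}

\subsection{Generalization Error Bound}
Write $L_j(\mathbf{w})=\E_{\D_j}l(\mathbf{w};z)$ and $L_j^*=\min_{\mathbf{w}\in\mathcal{W}}L_j(\mathbf{w})$. The next result needs neither a Markov order of regimes nor a parametric model.

\begin{theorem}\label{th:gen}
Add Assumption~\ref{as:loss} to Theorem~\ref{th:main}. With the same probability and covering condition, $L_j(\mathbf{w}^j)-L_j^*\leq\varepsilon$ for every $j$. Moreover, with $\Gamma=\ln m+\rho T'(2+\ln(m/\rho))$ and $\eta=\sqrt{8\Gamma/T'}$,
\[
\E\Big[\frac1{T'}\sum_{t=T+1}^{T+T'}\big(L_{J_t}(\mathbf{w}_t)-L_{J_t}^*\big)\;\Big|\;z_1,\ldots,z_T\Big]\leq\varepsilon+\sqrt{\frac{\Gamma}{2T'}} .
\]
\end{theorem}

The error of an offline expert is thus no longer limited by the length of an interval. Up to $\varepsilon$, the online bound is the one Fixed Share obtains when it is handed the $m$ optimal experts.

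\section{Conclusion}
Persistent regimes can be learned from one unsegmented series in polynomial time once a typical segment carries a constant amount of information, and this order is optimal. Three limitations remain. The polynomial degrees are large, and we make no empirical claims. The optimal exponent is only located between orders $\log(\rho/\Delta^2)$ and $\rho/\Delta^2$. Finally, the order of the regimes may be arbitrary, but our extrapolation uses the randomness of the change times.

\appendix
\section*{Proofs}
The proofs adapt several existing ideas. Freezing is a form of Richardson extrapolation, as used to remove noise in~\cite{CS,TBG}, truncated by total degree as in sparse grids~\cite{Smolyak}. Lemma~\ref{le:forecast} combines the iterated projections of~\cite{LL,DK} with multicalibration~\cite{HKRR}. The selector is a tournament in the manner of~\cite{Birge}, and adaptive queries are handled by description length~\cite{Dwork}. The lower bound uses moment matching, as does that of~\cite{RV}, which already gives the $\log m$ barrier for Gaussian batches of fixed length.

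\subsection*{Proof of Lemma~\ref{le:freeze}}
Fix $x$ and $\varphi$. For stochastic matrices $P_1,\ldots,P_{2k-1}$, start at $x$, make one transition with each matrix in turn, and draw an independent sample at each of the $2k$ states. Let $\mathcal{M}(P_1\otimes\cdots\otimes P_{2k-1})$ be the expectation of $\varphi$. This is multilinear in the matrices, so it extends to a linear functional on their tensor products.

Call an operator \emph{admissible} if it is a convex combination of tensor products of stochastic matrices. Admissible operators are closed under multiplication, and $|\mathcal{M}|\leq1$ on them.

Let $V$ have $P$ in position $k$ and $I$ elsewhere, so that $\Phi(x)=\mathcal{M}(V)$. Split the other positions into $G=O(1+\rho k)$ groups of size at most $\lfloor\rho_0/\rho\rfloor$. Let $U_a$ have $P$ in the positions of group $a$ and $I$ elsewhere. These operators commute.

By Assumption~\ref{as:chain}, $P=(1-\rho)I+\rho P'$ with $P'$ stochastic. Expanding the tensor product gives $U_a=(1-b_a)I+b_aU_a'$, where $U'_a$ is admissible and $b_a\leq\rho_0$. Hence $I-U_a=b_a(I-U'_a)$. For $\mathbf{h}\in\{0,1,\ldots\}^G$, let $|\mathbf{h}|=\sum_ah_a$ and put $\vartheta=\sqrt{2\rho_0}<1$. Then
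\[
W_{\mathbf{h}}:=V\prod_{a=1}^GU_a(I-U_a)^{h_a}
\qquad\text{satisfies}\qquad
|\mathcal{M}(W_{\mathbf{h}})|\leq(2\rho_0)^{|\mathbf{h}|}=\vartheta^{2|\mathbf{h}|}.
\]
The sum of $W_{\mathbf{h}}$ over $\max_ah_a<n$ telescopes to $V\prod_a(I-(I-U_a)^n)$. Its value under $\mathcal{M}$ tends to $\mathcal{M}(V)$ as $n\to\infty$, by the same estimate. Thus $\Phi(x)=\sum_{\mathbf{h}}\mathcal{M}(W_{\mathbf{h}})$, and
\[
\sum_{|\mathbf{h}|>h_0}|\mathcal{M}(W_{\mathbf{h}})|\leq\vartheta^{h_0}\sum_{\mathbf{h}}\vartheta^{|\mathbf{h}|}=\vartheta^{h_0}(1-\vartheta)^{-G}\leq\tau
\]
for an integer $h_0=O(G+\ln(1/\tau))$.

Expand each $W_{\mathbf{h}}$ with $|\mathbf{h}|\leq h_0$ by the binomial theorem. Every resulting monomial is $V\prod_aU_a^{t_a}$ with $1\leq t_a\leq h_0+1$. Its value under $\mathcal{M}$ is $\E[\varphi(z_{t,\mathbf{s}})\mid X_t=x]$, where $\mathbf{s}$ has gap $t_a$ throughout group $a$ and gap $1$ in position $k$. This defines the $c_{\mathbf{s}}$. There are at most $2^{G+h_0}$ indices $\mathbf{h}$, and each contributes integer coefficients of total absolute value at most $2^{h_0}$. Windows have length at most $2k(h_0+1)$. All the stated bounds follow.

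\subsection*{Proof of Lemma~\ref{le:single}}
Let $Y_t=\sum_{\mathbf{s}}c_{\mathbf{s}}\varphi(z_{t,\mathbf{s}})$, so $|Y_t|\leq L$. Let $\mathcal{G}_t$ be generated by $X_1,\ldots,X_t$ and $z_1,\ldots,z_{t-1}$. Then $Y_t$ is $\mathcal{G}_{t+L}$-measurable and $\E[Y_t\mid\mathcal{G}_t]=\E[Y_t\mid X_t]$. Along each residue class modulo $L$, the variables $Y_t-\E[Y_t\mid X_t]$ are therefore martingale differences bounded by $2L$. With $\tau'=\tau e^{-2\rho k}/4$, the Azuma--Hoeffding inequality gives
\begin{equation}\label{eq:azuma}
\Pr\Big[\Big|\frac1T\sum_{t\leq T-L+1}(Y_t-\E[Y_t\mid X_t])\Big|>\tau'\Big]\leq2L\exp\Big(-\frac{\tau'^2T}{8L^4}\Big).
\end{equation}
We may assume $L/T\leq\tau/2$. Outside the event in Eq.~(\ref{eq:azuma}), Lemma~\ref{le:freeze} gives $|\widehat\E\varphi-\Ef\varphi|\leq\tau'+\tau/4+L/T\leq\tau$.

For (ii), apply Eq.~(\ref{eq:azuma}) to $Y'_t=\varphi(z_t,\ldots,z_{t+k-1})$. The chain stays at $X_t$ throughout this window with probability at least $(1-\rho)^k\geq e^{-2\rho k}$. Hence $\E[Y'_t\mid X_t]\geq e^{-2\rho k}\Phi(X_t)$, and
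\[
\frac1T\sum_tY'_t\geq e^{-2\rho k}(\tau-L/T)-\tau'>0 .
\]
A union bound over $\mathcal{F}$ completes the proof.

\subsection*{Proof of Lemma~\ref{le:forecast}}
Let $\mathcal{S}$ be the simplex in the discrete case and the unit ball otherwise. It contains every component mean $\mu_i$. Write $\pi_i$ for the weights, $J$ for the component of the batch, $\E_i$ for expectation given $J=i$, and $\E$ for expectation under the mixture. Set
\[
\kappa=\gamma^2/100,\qquad M=n/(\beta\kappa),\qquad\text{so that }p=\kappa/M^2 .
\]

\paragraph{Bets.}
We first construct a known map $b$ on $\mathcal{S}$, with entries in $[-1,1]$ and dimension polynomial in $d/\kappa$, that has the following property. For every $\mu\in\mathcal{S}$ there are maps $s,g:\mathcal{S}\to\mathbb{R}^d$, linear in $b(u)$ with coefficients in $[-2,2]$, such that for all $i$ and $u$,
\begin{equation}\label{eq:bet}
\E_i\big(1+\ip{s(u)}{\xi-\mu}\big)^2\leq1-\tfrac14\dist(u,\mu)^2+\ip{g(u)}{\mu_i-u}+\kappa .
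\end{equation}

In the Euclidean case take $b(u)=(1,u)$, $s=(\mu-u)/4$ and $g=2s$. Since $\E_i\ip{s}{\xi-\mu}^2\leq4\|s\|^2$, the left side is at most
\[
1+\ip{g}{\mu_i-u}-\tfrac12\|\mu-u\|^2+\tfrac14\|\mu-u\|^2 .
\]

In the discrete case let $\iota=\kappa/(2d)$, and let $\tilde u(y)$ be the least multiple of $\iota$ exceeding $u(y)$. Let $b(u)$ list the indicators of the possible values of each $\tilde u(y)$. With entrywise operations, put
\[
s=\frac{\mu-\tilde u}{2(\mu+\tilde u)},\qquad g=2s+2s^2,\qquad\chi=\sum_y\frac{(\mu(y)-\tilde u(y))^2}{\mu(y)+\tilde u(y)} .
\]
Using $\ip{s}{\mu}^2\leq\ip{s^2}{\mu}$, the left side of Eq.~(\ref{eq:bet}) is at most
\[
1+2\ip{s}{\mu_i-\mu}+2\ip{s^2}{\mu_i+\mu}=1+\ip{g}{\mu_i-\tilde u}-\chi/2 .
\]
Now $|\ip{g}{u-\tilde u}|\leq3d\iota/2$. Also $\chi\geq\|\sqrt\mu-\sqrt{\tilde u}\|^2$, so $\dist(u,\mu)^2\leq2\chi+2d\iota$. These two estimates give Eq.~(\ref{eq:bet}).

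\paragraph{Construction.}
We build states $\psi_t\in\mathbb{R}^n$, depending on $\xi_1,\ldots,\xi_t$, such that
\begin{equation}\label{eq:inv}
\|\psi_t\|\leq M,\qquad\E\psi_t\psi_t^\top\preceq I .
\end{equation}
Start with $\psi_0=e_1$. Below, $A$ is a sufficiently large fixed polynomial in $n,d,M,1/\kappa$. Given $\psi_t$, perform three steps.

\emph{1. Calibrate.} We find $u_t\in\mathcal{S}$, as a function of $\psi_t$, such that
\begin{equation}\label{eq:cal}
|\E\ip{f}{\xi_{t+1}-u_t}|\leq\zeta:=\kappa/A
\quad\text{for every test }f=\psi_t(a)\,\psi_t(a')\,b_l(u_t)\,e_y .
\end{equation}
There are polynomially many tests, each of norm at most $A$. Start from a constant $u_t$ and estimate all these expectations to within $\zeta/4$. If some estimate exceeds $3\zeta/4$ in absolute value, replace $u_t$ by the projection onto $\mathcal{S}$ of $u_t\pm\zeta f/(2A^2)$, using the sign of that estimate. Repeat until no estimate does.

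Given $J$, the sample $\xi_{t+1}$ is independent of $\psi_t$, so it may be replaced by $\mu_J$ in Eq.~(\ref{eq:cal}). Each update therefore lowers $\E\|\mu_J-u_t\|^2\leq4$ by at least $\zeta^2/(4A^2)$. The loop ends after polynomially many updates, and $u_t$ is evaluated by replaying them.

\emph{2. Whiten.} Let $F=\psi_t\otimes(1,b(u_t))\otimes(1,\xi_{t+1})$ and $\Sigma=\E FF^\top$. Obtain a symmetric estimate of $\Sigma$ with operator norm error at most $\lambda=\kappa/(3A)$, and add $2\lambda I$. The result satisfies $\Sigma+\lambda I\preceq\widehat\Sigma\preceq\Sigma+3\lambda I$. Put $\tilde F=\widehat\Sigma^{-1/2}F$, so $\E\tilde F\tilde F^\top\preceq I$.

\emph{3. Compress.} Let $\tilde F'$ be the same function of the second half of the batch. The matrix
\[
\Omega=\E\tilde F\tilde F'^\top=\sum_i\pi_i(\E_i\tilde F)(\E_i\tilde F)^\top
\]
is positive semidefinite of rank at most $n$. Obtain a symmetric estimate with operator norm error at most $\beta\kappa^2/2$, and let $\Pi$ project onto its top $n$ eigenvectors. Let $\psi_{t+1}$ be $\Pi\tilde F$, written in that eigenbasis, if its norm is at most $M$. Otherwise let it be zero. Then Eq.~(\ref{eq:inv}) holds at $t+1$.

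All quantities estimated here are bounded by a polynomial that does not depend on $t$. After rescaling, they are queries of the permitted kind.

\paragraph{Analysis.}
Fix $j$ with $\pi_j\geq\beta$, and put $\mu=\mu_j$ and $S_t=\|\E_j\psi_t\|$. Then $S_0=1$, and Eq.~(\ref{eq:inv}) gives $S_t\leq\beta^{-1/2}$. Suppose that $\Pr[\dist(u_t,\mu)\leq\gamma]<p$ for every $t<H$.

Choose a unit vector $v$ such that $\ell=\ip{v}{\psi_t}$ has $\E_j\ell=S_t$, and consider
\[
Y=\ell\,\big(1+\ip{s(u_t)}{\xi_{t+1}-\mu}\big).
\]
Conditional independence gives $\E_jY=S_t$. Moreover, $Y=\ip{\theta}{F}$ for a vector with $\|\theta\|^2\leq A$. The vector $\ell^2g(u_t)$ is a combination of tests with total absolute coefficient at most $A$, so Eq.~(\ref{eq:cal}) gives $\E[\ell^2\ip{g(u_t)}{\mu_J-u_t}]\leq\kappa$. Apply Eq.~(\ref{eq:bet}) conditionally on $J$ and $\psi_t$, and use $\E\ell^2\leq1$ and $\ell^2\leq M^2$:
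\[
\E Y^2\leq1-\gamma^2/4+M^2p+2\kappa=1-22\kappa .
\]
Thus $\theta^\top\widehat\Sigma\theta\leq1-21\kappa$. Since $S_t=\ip{\widehat\Sigma^{1/2}\theta}{\E_j\tilde F}$, we obtain $\|\E_j\tilde F\|\geq(1+10\kappa)S_t$.

By Weyl's inequality, every unit vector $v'$ in the kernel of $\Pi$ satisfies $v'^\top\Omega v'\leq\beta\kappa^2$. Hence $\|(I-\Pi)\E_j\tilde F\|\leq\kappa$. Truncation at $M$ changes the conditional mean by at most $\E_j\|\Pi\tilde F\|^2/M\leq n/(\beta M)=\kappa$. By induction $S_t\geq1$ and
\[
S_{t+1}\geq(1+10\kappa)S_t-2\kappa\geq(1+8\kappa)S_t .
\]
Therefore $S_H\geq e^{\kappa H}\geq1/\beta$, which contradicts $S_H\leq\beta^{-1/2}$.

\subsection*{Proof of Lemma~\ref{le:select}}
Play a match between every two candidates $c,c'$ at distance at least $10r$. We give a statistic $Y$, antisymmetric in $c,c'$, whose mean is positive and at least $r$ times its standard deviation whenever $\dist(c,\mu_j)\leq r$.

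In the Euclidean case take $Y=\ip{c-c'}{\xi-(c+c')/2}/\|c-c'\|$. Its mean is at least $4r$ and its variance is at most $1$.

In the discrete case take $Y=\ip{s}{\xi}$, where $s=(c-c')/(c+c')$ entrywise and $0/0=0$. Let $\chi=\ip{s^2}{c+c'}\geq\dist(c,c')^2\geq100r^2$. We have $\ip{s}{c}=\chi/2$, $\|s\sqrt c\|\leq\sqrt\chi$ and $\|s\sqrt{\mu_j}\|\leq\sqrt\chi+r$. By Cauchy--Schwarz,
\[
\E Y\geq\chi/2-r(2\sqrt\chi+r)\geq0.29\chi,\qquad\E Y^2\leq1.21\chi ,
\]
which gives the required ratio.

By Chebyshev's inequality, a sum of $\lceil4/r^2\rceil$ copies of $Y$ is positive with probability at least $3/4$. Decide each match by the majority of $O(\ln(2K/\tau))$ such sums. Return an undefeated candidate, or the first candidate if there is none. With probability at least $1-\tau$, a fixed candidate $c^*$ within $r$ of $\mu_j$ wins all its matches. Then $c^*$ is undefeated, and every undefeated candidate is within $10r$ of it.

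\subsection*{Proof of Theorem~\ref{th:main}}
Assume the horizon is $\alpha$-covering. The first frozen interval is then a batch from a mixture of the $\D_j$ with all weights at least $\alpha$. In Steps 1--4 we assume that Lemma~\ref{le:single} applies to every function used, with a sufficiently small $\tau=N^{-O(1)}$. Step 5 justifies this. Call a list an \emph{$r$-cover} if it has a point within $r$ of every $\mu_j$.

\paragraph{Step 1: From forecasts to a list.}
Suppose the batches satisfy the hypotheses of Lemma~\ref{le:forecast}, and construct $u_0,\ldots,u_{H-1}$. Fix a $\gamma$-net of $\mathcal{S}$ of size $(d/\gamma)^{O(d)}$ that permits efficient rounding. A grid suffices, applied to $\sqrt u$ and normalized in the discrete case.

For each $t<H$, evaluate $u_t$ on every run of consecutive offline samples and round the values to the net. For each resulting point $c$, estimate $\Pr[\dist(u_t,c)\leq3\gamma]$ to within $p/4$, and keep $c$ if the estimate is at least $3p/4$. Among the kept points, retain a maximal subset with pairwise distances greater than $6\gamma$.

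The $3\gamma$-balls around retained points are disjoint and have probability at least $p/2$. Thus at most $2H/p$ points are retained over all $t$. If a component has weight at least $\beta$ and mean $\mu$, Lemma~\ref{le:forecast} and Lemma~\ref{le:single}(ii) provide a rounded point within $2\gamma$ of $\mu$ whose ball has probability at least $p$. That point is kept, so some retained point is within $8\gamma$ of $\mu$.

\paragraph{Step 2: Pruning.}
An $r$-cover of size $K$ yields a $33r$-cover of size at most $m$, as follows. Apply the selector to a frozen interval, with failure probability $\alpha/(16K)$. Estimate the probability that each candidate is selected to within $\alpha/(8K)$, and keep those with estimate at least $\alpha/(4K)$.

A kept candidate is selected more often than the selector fails, so it is within $11r$ of some signature. Conversely, every signature has a candidate within $11r$ that is selected with probability at least $\alpha/(2K)$, and that candidate is kept. A maximal subset of the kept candidates with pairwise distances greater than $22r$ is the required cover.

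\paragraph{Step 3: A fine cover.}
We construct a $(\Delta/13)$-cover of size at most $m$. In the discrete case, apply Steps 1 and 2 once, with $n=m$, $\beta=\alpha/2$ and $\gamma=\Delta/4000$.

In the Euclidean case, start with the $R$-cover $\{0\}$. We show how to turn an $r$-cover of size at most $m$ into an $(r/2)$-cover of size at most $m$. Put
\[
\sigma=\sqrt{1+121r^2},\qquad\gamma=\frac r{900\sigma},\qquad Z=\frac{\sqrt d}\gamma,\qquad n=m^2,\qquad\beta=\frac\alpha{2m}.
\]
Let $\tau_1$ be the smaller of $p/4$ and the accuracy required by Lemma~\ref{le:forecast} for these parameters. Use a prefix of the frozen interval to select a candidate $c$, with failure probability at most $\tau_1/4$. Replace each remaining feature vector by $(\xi-c)/\sigma$, or by zero if that vector has norm greater than $Z$.

Conditioned on successful selection, the result is a batch from a mixture whose components are the pairs $(j,c)$ with $\|c-\mu_j\|\leq11r$. Each component has second moment at most $I$. Truncation occurs with probability at most $d/Z^2=\gamma^2$, so by Cauchy--Schwarz the component mean is within $\gamma$ of $(\mu_j-c)/\sigma$. For every $j$, some pair $(j,c)$ has weight at least $\beta$.

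The conditioning changes the expectation of any $[-1,1]$-valued function by at most $\tau_1/2$, and events of conditional probability at least $p$ have probability at least $p/2$. Step 1 therefore applies to this mixture, with the same preprocessing on consecutive runs. The points $c+\sigma c'$, with $c$ in the old cover and $c'$ retained in Step 1, form a cover of radius $9\gamma\sigma=r/100$. Step 2 gives the required $(r/2)$-cover. Repeat until $r\leq\Delta/13$.

\paragraph{Step 4: Statistics of each regime.}
Let $r=\Delta/13$. By Assumption~\ref{as:sep}, the cover has exactly one point within $r$ of each signature, and every other point is at least $12r$ from that signature. The selector is therefore a classifier $\widehat J$ of frozen intervals. Its error is at most $\tau$ for every regime when it uses $O(\Delta^{-2}\ln(2m/\tau))$ samples.

For any $f$ with values in $[-1,1]$ and a further sample $z$ of the interval,
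\[
\big|\Ef[\mathbf{1}\{\widehat J=j\}f(z)]-\Pr[J=j]\,\E_{\D_j}f\big|\leq\tau .
\]
Dividing by the corresponding estimate for $f=1$ gives
\begin{equation}\label{eq:sq}
\text{an estimate of }\E_{\D_j}f\text{ with error }O(\tau/\alpha).
\end{equation}
In the Euclidean case, apply this to the coordinates of $\xi$, clipped at a level $Z'=N^{O(1)}$ and rescaled. The clipping bias is at most $(1+R^2)/Z'$. In the discrete case, apply it to the coordinates, project onto the simplex, and use $\dist(\mu,\mu')^2\leq\|\mu-\mu'\|_1$.

In the Markov case, classify both frozen intervals. The probability of the labels $(i,j)$ is within $2\tau$ of $\Pr[J=i]P_{ij}$, so $P_{ij}$ is also estimated with error $O(\tau/\alpha)$.

\paragraph{Step 5: Sample size and adaptivity.}
All list sizes, iteration counts and inverse accuracies above are $N^{O(1)}$, and all radii are $\Omega(\Delta)$. Hence $k=O(\Delta^{-2}\ln N)$ suffices for every query.

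Clip every answer to $[-1,1]$ and round it to a multiple of $\tau$, which at most doubles its error bound. Stop the algorithm if it exceeds one of the stated size or iteration bounds. The ball queries of Step 1 affect later computation only through the retained net points. Every query is thus determined by $N^{O(1)}$ rounded answers and $N^{O(1)}$ net points. The events to which we applied Lemma~\ref{le:single}(ii) are determined by the same data and a component index.

All these functions consequently belong to a class $\mathcal{F}$ that is fixed before the trajectory is drawn, with $\ln|\mathcal{F}|=N^{O(1)}$. Since $e^{\rho k}=N^{O(\rho/\Delta^2)}$, Lemma~\ref{le:single} applies when $T\geq T_0$. There are at most $TN^{O(1)}$ queries, and each is evaluated by Eq.~(\ref{eq:est}) in time polynomial in $T$.

\subsection*{Proof of Theorem~\ref{th:lower}}
\paragraph{The two families.}
Let $n=10q$. The entropy bound shows that at most $2^{4.7q}$ vectors of $\mathbb{F}_2^n$ have weight less than $q$. A fixed nonzero vector lies in a uniformly random subspace $\mathcal{C}$ of dimension $5q$ with probability at most $2^{-5q}$, and likewise in $\mathcal{C}^\perp$. As $2\cdot2^{-0.3q}<1$, we can choose $\mathcal{C}$ so that both $\mathcal{C}$ and $\mathcal{C}^\perp$ have minimum distance at least $q$. As $2^{5q}2^{4.7q}<2^n$, some coset $\mathcal{C}'$ is at distance at least $q$ from $\mathcal{C}$.

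Identify binary words with $x\in\{\pm1\}^n$, and let $a^2=10\Delta^2\leq1$. In the Gaussian case, regime $x$ is $\mathcal{N}(ax/\sqrt n,I)$. In the discrete case, it emits $(i,y)\in[n]\times\{\pm1\}$ with probability $(1+ayx_i)/(2n)$. In both cases each differing coordinate contributes at least $a^2/n$ to the squared distance. The $2m$ regimes indexed by $\mathcal{C}\cup\mathcal{C}'$ are therefore $\Delta$-separated.

\paragraph{One segment.}
Consider $\ell$ samples from one regime. As a reference law, take $x$ uniform on the whole cube. In the discrete case, condition on the sampled coordinates, whose law does not depend on $x$, and let $\ell_i$ count the occurrences of $i$.

Let $B_i$ be the posterior mean of $x_i$. Under the reference law, the $B_i$ are independent, centered and bounded by $1$. The likelihood ratio of regime $x$ is $\prod_i(1+x_iB_i)$. Averaging over either coset gives
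\[
\sum_{v\in\mathcal{C}^\perp}\pm\prod_{i:v_i=1}B_i ,
\]
which is $1$ plus $m-1$ orthogonal centered terms, each with at least $q$ factors.

By Pinsker's inequality, $\E B_i^2$ is at most twice the mutual information between $x_i$ and the samples. That information is at most $\ell a^2/n$ in the Gaussian case and at most $\ell_ia^2$ in the discrete case. A product of $q$ distinct counts $\ell_i$ has expectation at most $(\ell/n)^q$. In both cases, the $\chi^2$ divergence of either coset mixture from the reference law is thus at most $m(2\ell a^2/n)^q$. The two mixtures have total variation distance at most
\begin{equation}\label{eq:seg}
\sqrt{m(2\ell a^2/n)^q}=(64\ell\Delta^2/q)^{q/2}.
\end{equation}

\paragraph{The series.}
Given the redrawing times, the segments are independent. There are at most $T$ of them, and shortening the last one cannot increase the distance. Taking $\ell=B$ in Eq.~(\ref{eq:seg}) proves the second bound. For geometric lengths,
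\[
\E\ell^q\leq\E[\ell(\ell+1)\cdots(\ell+q-1)]=q!/\rho^q ,
\]
so $\E\ell^{q/2}\leq(q/\rho)^{q/2}$. This proves the first bound.

\subsection*{Proof of Theorem~\ref{th:regret}}
Suppose a probability vector with $n$ entries is estimated entrywise to within $\varepsilon'$. Add $\varepsilon'$ to each estimate and normalize. Each true entry is at most $1+2n\varepsilon'$ times the new one, so the KL divergence is at most $2n\varepsilon'$. Apply this to the rows of $P$ and to discrete regimes.

For Gaussian regimes, apply Eq.~(\ref{eq:sq}) to clipped coordinates and their pairwise products. Their fourth moments are polynomially bounded, so this estimates the mean and covariance to any inverse polynomial accuracy $\varepsilon'$, in Euclidean and Frobenius norm. The resulting Gaussian has KL error $O(R^2\varepsilon'^2)$ when $\varepsilon'\leq1/(4R)$.

For large $C$ in Eq.~(\ref{eq:T0}), every transition row and every emission law thus has KL error at most $\varepsilon/2$. Given the offline samples, the future is the true HMM with some initial law, whose divergence from the uniform law is at most $\ln m$. By the chain rule, the true and estimated joint laws of the next $T'$ states and samples have divergence at most $\ln m+\varepsilon T'$. Removing the states cannot increase it. The chain rule for the samples alone gives the claim.

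\subsection*{Proof of Theorem~\ref{th:gen}}
For each $j$, run $n=\lceil64R^4/\varepsilon^2\rceil$ steps of projected gradient descent with step size $1/\sqrt n$. Use Eq.~(\ref{eq:sq}) to estimate each gradient of $L_j$ to within $\varepsilon/(4R)$. These are $N^{O(1)}$ further queries, so Step 5 above still applies.

The estimated gradients have norm at most $2R$, and $\mathcal{W}$ has diameter at most $2R$. The regret on the corresponding linear losses is therefore at most $4R^2\sqrt n$. By convexity, the average iterate $\mathbf{w}^j$ has excess risk at most $4R^2/\sqrt n+\varepsilon/2\leq\varepsilon$.

Eq.~(\ref{eq:fs}) is the exponentially weighted forecaster over sequences of experts, under the prior that starts uniformly and redraws uniformly with probability $\rho$. For convex losses in $[0,1]$, its regret to a sequence of prior mass $\omega$ is at most $\ln(1/\omega)/\eta+\eta T'/8$~\cite[Section 5.2]{CBL}. For a sequence with $S$ changes,
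\[
\ln(1/\omega)\leq\ln m+S\ln(m/\rho)+2\rho T' .
\]
Compare with the sequence $(\mathbf{w}^{J_t})$, for which $\E S\leq\rho T'$ given the offline samples. The expected regret is at most $\Gamma/\eta+\eta T'/8=\sqrt{\Gamma T'/2}$. Given $J_t$ and the earlier samples, $z_t$ has law $\D_{J_t}$, so expected losses equal expected risks. Adding the excess risk of the offline experts completes the proof.

\end{document}
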